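# Inconsistent Feasibility Problems: A Direct Convergence Proof for Parallel Projections

Claude

*Autonomous unpublished manuscript*

***Abstract*—Combettes proved that the parallel projection method, with relaxations in $[\varepsilon,2-\varepsilon]$, converges weakly to a weighted least-squares solution of a possibly inconsistent problem with finitely many nonempty closed convex constraint sets in a Hilbert space, one of which is bounded. We prove this theorem in full from the projection theorem and the Riesz representation theorem alone. One telescoping sum shows that the displacements of the iterates over $N$ nonoverlapping time intervals add up to a vector of norm $O(\sqrt N)$. No linear functional of the iterates can therefore keep oscillating. The proof uses no weak compactness, fixed point theory, Fejér monotonicity, or Opial lemma, and it yields the existence of a solution along the way. We also bound the number of oscillations and give a self-contained proof of the companion strong convergence theorem.**

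## I. Introduction

A convex feasibility problem asks for a point common to nonempty closed convex subsets $S_1,\dots,S_m$ of a real Hilbert space $\Xi$. When the constraints conflict, one looks instead for a point in the set $G$ of minimizers of the proximity function

$$\Phi(a)=\frac12\sum_{i=1}^m w_i\,d(a,S_i)^2,\qquad w_i>0,\quad \sum_{i=1}^m w_i=1. \tag{1}$$

With $P_i$ the projection onto $S_i$, the parallel projection method (PPM) is the recursion

$$(\forall n\in\mathbb N)\quad a_{n+1}=a_n+\lambda_n\Big(\sum_{i=1}^m w_iP_i(a_n)-a_n\Big) \tag{2}$$

where, for some fixed $0<\varepsilon<1$,

$$(\forall n\in\mathbb N)\quad \varepsilon\le\lambda_n\le2-\varepsilon. \tag{3}$$

The main theorem of Combettes [6, Theorem 4] states that PPM converges weakly to a point of $G$ whenever one of the sets is bounded. Constant relaxations had been treated in [8], and later work is surveyed in [5].

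The proof in [6] passes to a product space and iterates a firmly nonexpansive operator there. The now standard proof omits the product space and applies the Krasnosel'skiĭ–Mann theorem to $\sum_iw_iP_i$ (see [2, Ch. 5]). One can also treat (2) as a gradient method and use quasi-Fejér monotonicity, in the manner of [4]. In a Hilbert space, all three proofs follow the scheme that goes back to Opial [1], [15]. One shows that the distance from $a_n$ to each solution converges, extracts weakly convergent subsequences, checks that their limits are solutions, and proves that any two of these limits agree.

We replace this scheme by one inequality, which shows directly that $\langle a_n\mid b\rangle$ converges for every $b$. The inequality compares the iterates only with one another, so no solution has to be found first and no subsequential limit is ever taken.

Section II states the two propositions on which the proof rests. Section III derives the main theorem, compares the argument with earlier ones, and gives two complements. Section IV concludes.

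## II. Theory

Both propositions of this section are proved in the Appendix.

### A. Notations and Assumptions

The scalar product of $\Xi$ is $\langle\cdot\mid\cdot\rangle$ and its norm is $\|\cdot\|$. The steps of a sequence $(a_n)_{n\ge0}$ are always written $h_n=a_{n+1}-a_n$.

We take two facts for granted. The first is the Riesz theorem: every bounded linear functional on $\Xi$ has the form $\langle z\mid\cdot\rangle$. The second is the projection theorem: every $x\in\Xi$ has a unique nearest point $P_i(x)$ in $S_i$, and

$$(\forall s\in S_i)\quad\langle x-P_i(x)\mid s-P_i(x)\rangle\le0. \tag{4}$$

We put

$$g(x)=\sum_{i=1}^m w_i\big(x-P_i(x)\big), \tag{5}$$

so that (2) reads $h_n=-\lambda_ng(a_n)$.

### B. Bounds on the Proximity Function

The following pair of inequalities is classical. It consists of the gradient inequality and the descent lemma for $\Phi$.

*Proposition 1:* For all $x$ and $y$ in $\Xi$,

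$$0\le\Phi(y)-\Phi(x)-\langle g(x)\mid y-x\rangle\le\tfrac12\|y-x\|^2. \tag{6}$$

□

### C. Sums of Displacements

Consider a sequence in which no step points away from a later term, that is,

$$\langle h_k\mid a_n-a_k\rangle\ge0\quad\text{whenever }k\le n. \tag{7}$$

Sums of its displacements over separate time intervals obey the same kind of bound as sums of orthogonal vectors.

*Proposition 2:* Let $(a_n)_{n\ge0}$ be any sequence in $\Xi$ that satisfies (7) and for which

$$C=\sup_{n\ge0}\|a_n-a_0\|^2+\sum_{k\ge0}\|h_k\|^2<+\infty. \tag{8}$$

Then, for all indices $p_1<q_1\le p_2<q_2\le\dots\le p_N<q_N$,

$$\Big\|\sum_{j=1}^N(a_{q_j}-a_{p_j})\Big\|^2\le NC. \tag{9}$$

Consequently, $(a_n)_{n\ge0}$ converges weakly. □

## III. Parallel Projection Methods

### A. Weak Convergence

The next statement is [6, Theorem 4]. It does not presuppose that $G$ is nonempty.

*Theorem 1:* Let at least one of $S_1,\dots,S_m$ be bounded, let $a_0\in\Xi$, and let $(a_n)_{n\ge0}$ obey (2) and (3). Then $(a_n)_{n\ge0}$ has a weak limit, and this limit belongs to $G$. □

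*Proof:* Since $\lambda_n(2-\lambda_n)\ge\varepsilon$, the upper bound in (6) gives

$$\Phi(a_n)-\Phi(a_{n+1})\ge\tfrac12\lambda_n(2-\lambda_n)\|g(a_n)\|^2\ge\tfrac\varepsilon2\|g(a_n)\|^2. \tag{10}$$

Thus $\Phi(a_n)$ is nonincreasing and, as $\Phi\ge0$, we have $\sum_n\|h_n\|^2\le4\sum_n\|g(a_n)\|^2<+\infty$. The iterates are bounded, because $w_id(a_n,S_i)^2\le2\Phi(a_0)$ for the bounded set $S_i$. For $k\le n$, the lower bound in (6) gives

$$\langle h_k\mid a_n-a_k\rangle\ge\lambda_k\big(\Phi(a_k)-\Phi(a_n)\big)\ge0. \tag{11}$$

By Proposition 2, $(a_n)_{n\ge0}$ converges weakly to some $z$. For every $y\in\Xi$, the same lower bound, used twice, gives

$$\Phi(z)+\langle g(z)\mid a_n-z\rangle\le\Phi(a_n)\le\Phi(y)+\langle g(a_n)\mid a_n-y\rangle. \tag{12}$$

The first scalar product tends to $0$ by weak convergence. The second does so because $\|g(a_n)\|\to0$ and the iterates are bounded. Hence $\Phi(z)\le\Phi(y)$, and $z\in G$. ◇

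### B. Relation to Earlier Proofs

The argument above and the Appendix make up the entire proof. The table shows what becomes of each ingredient of the standard fixed point proof.

| Ingredient of the standard proof | In the present proof |
|---|---|
| $G\ne\emptyset$, by coercivity and weak lower semicontinuity | Part of the conclusion |
| $G$ is the fixed point set of $\sum_iw_iP_i$ | Not used |
| Firm nonexpansiveness and asymptotic regularity | Replaced by (6) and (10) |
| Demiclosedness principle | Replaced by (12) |
| Fejér monotonicity, weak sequential compactness, and Opial's lemma | Replaced by the single estimate (A3) |

The savings in the first four rows are also available in a gradient proof modeled on [4], and (10)–(12) are standard computations. The contribution here is the last row. The gradient proof still needs the convergence lemma for quasi-Fejér sequences, the weak compactness theorem, and the uniqueness argument for cluster points. The Riesz theorem, which we retain, is only one step in the usual proof of weak compactness. There are other ways to avoid compactness in fixed point theory, through asymptotic centers [10] or proof mining [11], but they bring in an auxiliary minimization problem or logical machinery.

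The closest geometric work concerns self-contracted curves. Condition (7) is a discrete form of the property of steepest descent curves studied by Manselli and Pucci [14]. Böhm and Daniilidis [3] also compare each step with later iterates. They deduce the convergence of bounded sequences of unrelaxed averaged projections in $\mathbb R^d$ from the theorem that bounded self-contracted curves have finite length [7]. That theorem fails in infinite dimensions (see [16]), whereas (9) holds in every Hilbert space and covers the whole range (3). The idea of proving convergence by adding up increments over upcrossing intervals is Doob's [9]. We have not found inequality (9) in the literature.

### C. Unbounded Sets and Number of Oscillations

For the two complements we need the identity

$$G=\{z\in\Xi\mid g(z)=0\}. \tag{13}$$

If $g(z)=0$, the lower bound in (6) shows that $z\in G$. The upper bound gives $\Phi(z-g(z))\le\Phi(z)-\frac12\|g(z)\|^2$, which proves the converse.

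*Proposition 3:* Theorem 1 remains true if the boundedness assumption is replaced by $G\ne\emptyset$. In that case, let $\|b\|=1$ and $\eta>0$. If $\langle a_{q_j}-a_{p_j}\mid b\rangle\ge\eta$ for indices $p_1<q_1\le\dots\le p_N<q_N$, then

$$N\le\frac{7\,d(a_0,G)^2}{\varepsilon\eta^2}. \tag{14}$$

□

*Proof:* Take $z\in G$ and put $R=\|a_0-z\|$. By (6) and (13), $\Phi(a_0)-\Phi(z)\le R^2/2$. The middle term of (10) equals $\|h_n\|^2(2-\lambda_n)/(2\lambda_n)$, so $\sum_n\|h_n\|^2\le(2/\varepsilon-1)R^2$.

As in (11), $\langle h_k\mid z-a_k\rangle\ge0$, whence $\|a_{k+1}-z\|^2\le\|a_k-z\|^2+\|h_k\|^2$. Therefore $\|a_n-z\|^2\le2R^2/\varepsilon$ for all $n$. The bounded set served in Theorem 1 only to bound the iterates, so the first assertion follows.

Moreover, $C\le(2+4/\varepsilon)R^2+(2/\varepsilon-1)R^2\le7R^2/\varepsilon$, and (9) gives $N^2\eta^2\le NC$. Taking the infimum over $z\in G$ yields (14). ◇

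These proofs use nothing about $\Phi$ and $g$ beyond (6) and the existence of a minimizer. They therefore also give the alternating projection result [6, Theorem 1] for a closed subspace $D$ and a closed convex set $S$. Indeed, (6) holds in the Hilbert space $D$ for $\Phi=\frac12d(\cdot,S)^2$ and $g(x)=P_D(x-P_S(x))$.

### D. Strong Convergence

For completeness we also prove the companion result [6, Theorem 5], which is deduced there from a theorem of Lions [13]. The estimate of the steps below is standard. The Cauchy argument adapts to the iterates the one that Halpern [12] used for the solutions of $x=tT(x)$, $0<t<1$. Our claim of simplification concerns Theorem 1 only.

*Theorem 2:* Let $G\ne\emptyset$, which holds by Theorem 1 if one of the sets is bounded. Let $0<\lambda\le2$ and let $(\alpha_n)_{n\ge0}\subset[0,1[$ satisfy

$$\alpha_n\to1,\qquad\sum_{n\ge0}(1-\alpha_n)=+\infty,\qquad\frac{\alpha_{n+1}-\alpha_n}{(1-\alpha_{n+1})^2}\to0. \tag{15}$$

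Then, from every $a_0\in\Xi$, the recursion

$$a_{n+1}=(1-\alpha_n)a_0+\alpha_n\Big(\lambda\sum_{i=1}^mw_iP_i(a_n)+(1-\lambda)a_n\Big) \tag{16}$$

converges in norm to the point of $G$ nearest to $a_0$. □

*Proof:* After a translation, $a_0=0$ and $a_{n+1}=\alpha_nT(a_n)$, where $T(x)=x-\lambda g(x)$.

Let $e=(x-P_i(x))-(y-P_i(y))$. Two applications of (4) give $\langle e\mid x-y\rangle\ge\|e\|^2$, and hence $\|x-y-\lambda e\|\le\|x-y\|$. Averaging over $i$, we obtain

$$\langle g(x)-g(y)\mid x-y\rangle\ge0,\qquad\|T(x)-T(y)\|\le\|x-y\|. \tag{17}$$

Fix $z\in G$, so that $T(z)=z$ by (13). By induction, $\|T(a_n)-z\|\le\|a_n-z\|\le\|z\|$. Thus $M=2\|z\|$ bounds both $\|a_n\|$ and $\|T(a_n)\|$.

Put $\beta_n=1-\alpha_n$, $\delta_n=\|h_n\|/\beta_n$, and $\theta_n=|\alpha_n-\alpha_{n-1}|/\beta_n^2$. By (17), $\|h_n\|\le\alpha_n\|h_{n-1}\|+M|\alpha_n-\alpha_{n-1}|$. Since $\beta_{n-1}/\beta_n\le1+\theta_n\beta_n$, this gives

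$$\delta_n\le(1-\beta_n)(1+\theta_n\beta_n)\delta_{n-1}+M\theta_n\beta_n. \tag{18}$$

Given $0<\eta\le1/2$, we eventually have $\theta_n\le\eta$, and then $\delta_n-2M\eta\le(1-\beta_n/2)(\delta_{n-1}-2M\eta)$. As $\sum_n\beta_n=+\infty$, it follows that $\limsup_n\delta_n\le2M\eta$. Hence $\delta_n\to0$.

The recursion can be rewritten as $a_k+h_k/\beta_k=-\mu_kg(a_k)$, where $0\le\mu_k=\lambda\alpha_k/\beta_k\to+\infty$. In particular, $\|g(a_k)\|\to0$. Taking the scalar product with $a_k-y$ and using the first inequality in (17), we get

$$(\forall y\in\Xi)\quad\langle a_k\mid a_k-y\rangle\le\big(\delta_k+\mu_k\|g(y)\|\big)\|a_k-y\|. \tag{19}$$

Now $\|a_n-a_k\|^2=\|a_n\|^2-\|a_k\|^2+2\langle a_k\mid a_k-a_n\rangle$. For fixed $k$, (19) with $y=a_n$ therefore yields

$$\limsup_n\|a_n-a_k\|^2\le\limsup_n\|a_n\|^2-\|a_k\|^2+4M\delta_k. \tag{20}$$

The right-hand side has lower limit $0$ as $k\to+\infty$, so $(a_n)_{n\ge0}$ is a Cauchy sequence. Its limit $a^*$ satisfies $g(a^*)=0$, since $g$ is continuous by (17). Thus $a^*\in G$.

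For $y\in G$, letting $k\to+\infty$ in (19) gives $\langle a^*\mid a^*-y\rangle\le0$, that is, $\|y\|^2\ge\|a^*\|^2+\|y-a^*\|^2$. Hence $a^*$ is the unique point of $G$ nearest to $a_0=0$. ◇

## IV. Conclusion

Because PPM decreases a convex function, none of its steps points away from a later iterate. For a bounded sequence with square-summable steps, this property forces weak convergence through one telescoping sum. The main theorem of [6] follows under its original hypotheses, together with a bound on oscillations that is independent of the dimension and of the number of sets.

## Appendix: Proofs of Section II

*Proof of Proposition 1:* Fix $i$ and put $r=x-P_i(x)$ and $r'=y-P_i(y)$. By (4) with $s=P_i(y)$, we have $\langle r\mid r'-r\rangle\ge\langle r\mid y-x\rangle$. Hence

$$\|r'\|^2\ge\|r\|^2+2\langle r\mid r'-r\rangle\ge\|r\|^2+2\langle r\mid y-x\rangle. \tag{A1}$$

Since $P_i(x)\in S_i$, we also have

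$$\|r'\|^2\le\|y-P_i(x)\|^2=\|r\|^2+2\langle r\mid y-x\rangle+\|y-x\|^2. \tag{A2}$$

Multiply by $w_i/2$ and sum over $i$. ◇

*Proof of Proposition 2:* Write $p=p_N$ and $q=q_N$, and let $s$ be the sum of the first $N-1$ displacements in (9). Then $s=\sum_{k\in K}h_k$ for some $K\subset\{0,\dots,p-1\}$. Using (7) first with $n=p$ and then with $n=q$, we get

$$\begin{aligned}
2\langle s\mid a_q-a_p\rangle&\le\sum_{k\in K}2\langle h_k\mid a_q-a_k\rangle\le\sum_{k<p}2\langle h_k\mid a_q-a_k\rangle\\
&=\sum_{k<p}\big(\|a_q-a_k\|^2-\|a_q-a_{k+1}\|^2+\|h_k\|^2\big)\le C-\|a_q-a_p\|^2.
\end{aligned} \tag{A3}$$

Thus $\|s+a_q-a_p\|^2\le\|s\|^2+C$, and (9) follows by induction from the empty sum.

Let $b\in\Xi$. If the bounded real sequence $\langle a_n\mid b\rangle$ did not converge, it would rise by at least some fixed $\eta>0$ over each of infinitely many successive intervals $[p_j,q_j]$. By (9), we would have $N\eta\le\sqrt{NC}\,\|b\|$ for every $N$, which is impossible. So $\lim_n\langle a_n\mid b\rangle$ exists for all $b$. This limit is a bounded linear functional of $b$, and the vector that represents it is the weak limit of $(a_n)_{n\ge0}$. ◇
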